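# Asymptotically Exact Inclusion–Exclusion for Clusters of Random k-SAT at High Density (k ≥ 14)

Claude

*Autonomous unpublished manuscript*

This work proves that an inclusion–exclusion formula counts the solution clusters of sufficiently dense random $k$-SAT formulas, for $k\ge14$, with vanishing relative error. A *cluster* is a connected component of the graph that joins two solutions when they are one flip apart. Kroc, Sabharwal, and Selman (2008; 2010) proposed to estimate the number $N$ of clusters by $Z_{(-1)}$, a signed count of the subcubes that consist entirely of solutions. They proved it exact for 2-SAT and for a class of 3-coloring instances, and found it very accurate on small random formulas. The question we take up is, *does $Z_{(-1)}$ count the clusters of a large random formula?*

We show that it does, for every $k\ge14$, from an explicit density all the way through the satisfiability threshold. With high probability the relative error is at most $1/n$, and the marginals of $Z_{(-1)}$ give the true cluster marginals. For large $k$ the range includes every density above $\frac{2^k}{k}(\ln k+\ln\ln k+5)$, which differs from the clustering threshold only in the constant 5. We also show that this location is optimal in expectation, up to that constant. For large $k$, in the Poisson model and at densities between $\frac{2^k}{k}$ and $\frac{2^k}{k}(\ln k+\ln\ln k-O(1))$, the mean of $Z_{(-1)}$ oscillates in sign, with an amplitude exponentially larger than the mean number of solutions.

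The question matters because of survey propagation, or SP (Mézard, Parisi, and Zecchina 2002). Kroc et al. observed that the SP equations for SAT are the belief propagation equations of $Z_{(-1)}$. This derives SP by elementary counting, provided that $Z_{(-1)}$ really counts clusters. The better known interpretation of SP uses *covers* and *cores* (Braunstein and Zecchina 2004; Maneva, Mossel, and Wainwright 2007). A cover may contain no solution, however, and cores cannot in general be identified with clusters (Ardelius and Zdeborová 2008).

In the worst case there is no reason for $Z_{(-1)}$ to be accurate. The satisfying subcubes form a cubical complex, $N$ is its number of components, and $Z_{(-1)}$ is its Euler characteristic. The two agree when each component is topologically trivial, as happens for the standard tractable constraint classes (Schnider and Weber 2023; Meyer and Opršal 2024). For 3-SAT, Schnider and Weber showed that the complex can have the homotopy type of any finite simplicial complex.

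For random formulas, most rigorous work describes the cluster of a random *solution*, and so weighs clusters by their size. Achlioptas and Coja-Oghlan (2008) and Coja-Oghlan and Pachon-Pinzon (2012) established shattering and rigidity in this setting. Wang et al. (2026) located the clustering threshold at $\frac{2^k}{k}(\ln k+\ln\ln k+\gamma_*+o_k(1))$, with $\gamma_*\approx0.871$, and He, Li, and Yang (2026) located condensation. Achlioptas and Ricci-Tersenghi (2006) showed that for $k\ge9$ all clusters have frozen variables near the satisfiability threshold. That threshold was determined for large $k$ through the moments of selected covers (Coja-Oghlan and Panagiotou 2016; Ding, Sly, and Sun 2022), and recently for all $k$ (Achlioptas and Vorobyev 2026). The structural results closest to ours concern random regular NAE-SAT at large $k$, where moment computations describe clusters by frozen variables and small trees of free variables (Sly, Sun, and Zhang 2022; Nam, Sly, and Sohn 2021). We know of no earlier theorem that compares $Z_{(-1)}$ with $N$ in the clustered phase of random $k$-SAT, even on the exponential scale.

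We now state the results. Let $F$ be a CNF formula on $n$ variables, in which no clause repeats a variable, and let $Z(F)$ be its number of solutions. Under a string $y\in\{0,1,*\}^n$, a literal is *open* if its variable is starred, and otherwise it is true or false. We call $y$ a **cube** of $F$ if every clause has a true literal under $y$. Equivalently, every assignment that extends $y$ is a solution. The cubes form a complex $X(F)\subseteq[0,1]^n$, whose components we identify with the clusters. Writing $\#*(y)$ for the number of stars,

$$Z_{(-1)}(F):=\sum_{y\text{ a cube of }F}(-1)^{\#*(y)}.$$

Draw an infinite sequence of independent, uniformly random clauses, each on $k$ distinct variables. Let $F_m$ consist of the first $m$, and put

$$\lambda:=\frac{k}{2^k}\cdot\frac mn .$$

Throughout, $k$ is fixed, and "w.h.p." means with probability tending to 1 as $n\to\infty$. Our density assumption is

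$$\lambda\ge1\qquad\text{and}\qquad k\lambda e^{-\lambda}\le\tfrac1{75}.\tag{1}$$

Once (1) holds, it holds for all larger $m$. For each $k\ge14$ it already holds on an interval of densities below $2^k\ln2-k$, where $F_m$ is satisfiable w.h.p. For large $k$ it holds when $\lambda\ge\ln k+\ln\ln k+5$.

**Theorem 1.** *Let $k\ge14$.*

*(a) If $m=m(n)$ satisfies (1), then w.h.p.*
$$|Z_{(-1)}(F_m)-N(F_m)|\le N(F_m)/n.$$

*(b) W.h.p., $|Z_{(-1)}(F_m)-N(F_m)|\le N(F_m)/\ln n$ simultaneously for all $m$ satisfying (1).*

No distance from the satisfiability threshold is required. In the range (1), w.h.p. $Z_{(-1)}$ stays positive until the very clause that makes the formula unsatisfiable.

The second theorem describes a uniformly random cluster. A string $y$ is a **cover** if

- every unstarred variable has a true literal in some clause whose other literals are all false, and
- every clause without a true literal has at least two open literals.

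The *residual formula* $F_y$ is the formula on the starred variables obtained by deleting the clauses with a true literal and then all false literals. We call a cover $y$ a **label** if the pure literal rule deletes every clause of $F_y$. This can be checked in polynomial time. In any formula, the solutions that extend a label form one cluster, and distinct labels give distinct clusters (Lemma 3).

To define marginals, fix a set $I$ of variables and a pattern $z\in\{0,1,*\}^I$. Let $N(F;z)$ be the number of clusters whose projection to $I$ contains every extension of $z$, and let

$$Z_{(-1)}(F;z):=\sum_{y\text{ a cube of }F,\ y_I=z}(-1)^{\#*(y)-\#*(z)}.$$

For a single variable, the three values of $N(F;z)$ count the clusters in which it takes the value 0, the value 1, and both.

**Theorem 2.** *Let $k\ge14$, let $m=m(n)$ satisfy (1), and let $I$ be a fixed finite set of variables. W.h.p. the following hold for $F=F_m$ and $N=N(F)$.*

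*(a) All but at most $N/n$ clusters are contractible, have a label $y$, and project to $I$ as the full subcube $y_I$.*

*(b) The Betti numbers of $X(F)$ in positive degrees sum to at most $N/n$.*

*(c) $|Z_{(-1)}(F;z)-N(F;z)|\le N/n$ for every $z\in\{0,1,*\}^I$.*

Kroc et al. pointed out that clusters have no evident short description, and that recognizing their projections is both NP-hard and coNP-hard. In our range almost every cluster has a short description that is easy to verify, and w.h.p. $N$ is within a factor $1+O(1/n)$ of a #P function, the number of labels.

The third theorem identifies $k\lambda e^{-\lambda}$ as the parameter that governs accuracy in expectation. Let $\tilde F$ be the *Poisson formula*, whose number of clauses is Poisson with mean $m=2^k\lambda n/k$.

**Theorem 3.** *Fix $k$ and $\lambda\ge1$, and take expectations over $\tilde F$.*

*(a) If $k\ge14$ and $k\lambda e^{-\lambda}\le1/75$, then $\mathbb E|Z_{(-1)}-N|=O(1/n)\,\mathbb EN$.*

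*(b) There is an absolute constant $K$ such that, if $k\lambda e^{-\lambda}\ge K$, then*
$$\mathbb EZ_{(-1)}=\big(B\cos(\vartheta n+\omega)+o(1)\big)\,e^{cn}\,\mathbb EZ$$
*for constants $B,c>0$, $\vartheta\in(0,\pi)$ and $\omega$ that depend on $k$ and $\lambda$.*

Since $N\le Z$, in case (b) the ratio $\mathbb EZ_{(-1)}/\mathbb EN$ takes exponentially large values of both signs.

These results have three limitations. They do not cover $k=3$, where the experiments of Kroc et al. were run. Theorem 3(b) concerns the mean, and we do not prove that $Z_{(-1)}$ fails w.h.p. at those densities. Finally, we analyze $Z_{(-1)}$ itself, and not the further approximation made by message passing.

## Main Ideas Behind the Proofs

Every cluster lies inside a canonical cover, its core. Setting a pure literal of the residual formula changes neither the homotopy type of the cluster nor its contribution to $Z_{(-1)}$. A cluster therefore contributes exactly 1 unless the pure literal rule gets stuck. If it gets stuck on $s$ variables, the error is $O(3^s)$, and those variables carry more than one cycle.

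Cores with many stars are exponentially rare, and a first moment bound disposes of them. The difficulty lies with cores that have few stars but get stuck on a small set $S$. These need not be exponentially rare. Comparing their expected number with $\mathbb EN$ does not give Theorem 1, because the typical value of $N$ may be far below its mean.

We bound their expected *fraction* directly, without estimating $N$. Delete the clauses that meet $S$, list the cores of the remaining formula, and put the clauses back. The number of listed cores that survive is at most $N$. Unlike $N$, it can only decrease when clauses are added. This monotonicity lets us insert fictitious clauses around $S$ and run a Chernoff argument with the random denominator in place. No second moment computation is needed beyond a known lower bound on the satisfiability threshold.

## Cores and Pure Literals

This section is deterministic. Let $x$ be a solution of $F$. A clause is *critical* for a variable $v$ if its only true literal under $x$ is on $v$. A set $U$ of variables is *self-supporting* for $x$ if each $v\in U$ has a critical clause with all its variables in $U$. Unions of such sets are self-supporting, so there is a largest one. The **core** of $x$ is the string that agrees with $x$ on this set and is starred elsewhere. The following facts are standard (Maneva, Mossel, and Wainwright 2007; Achlioptas and Ricci-Tersenghi 2006).

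**Lemma 1.** *Let $y$ be the core of a solution $x$ of $F$.*

*(a) All solutions in the cluster of $x$ have core $y$, and $y$ is a cover. The solutions that extend any given cover form a union of clusters.*

*(b) Let $S$ be a set of variables starred in $y$, and let $G$ consist of the clauses of $F$ that avoid $S$. Then $y$ is also the core of $x$ in $G$, viewed as a formula on all $n$ variables.*

*(c) If $y$ has at least $j$ stars, there is a set $W$ of $j$ variables such that every clause critical for a variable of $W$ contains a second variable of $W$.*

*Proof.* (a) A self-supporting set stays self-supporting in every solution with the same values on it, and none of its variables can be flipped. Hence adjacent solutions have the same core. The unstarred variables of a cover are self-supporting in every solution that extends it, which gives the last claim. A clause with no true literal under $y$ has an open literal, since $x$ satisfies it. If it had only one, that variable could be added to the largest self-supporting set. So $y$ is a cover.

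(b) The largest self-supporting set in $F$ avoids $S$, so it is self-supporting in $G$. Conversely, every set that is self-supporting in $G$ is so in $F$.

(c) Start from $W=\emptyset$. While $|W|<j$, the complement of $W$ is too large to be self-supporting. So there is a variable $v\notin W$ all of whose critical clauses meet $W$. Add $v$ to $W$. ∎

Fix the set $I$; for Theorems 1 and 3 it is empty. The **kernel** of a cover $y$ is the collection of clauses of $F_y$ left by the pure literal rule when the rule may not set variables of $I$. Equivalently, it is the largest collection of clauses of $F_y$ in which every variable outside $I$ that occurs does so with both signs.

**Lemma 2.** *Let $y$ be a cover, let $S$ be the set of variables in its kernel, and let $\mathcal C$ be the set of clusters whose solutions extend $y$.*

*(a) If the kernel is empty, $\mathcal C$ consists of one contractible cluster. Its projection to $I$ is the subcube $y_I$, and it contributes equally to $Z_{(-1)}(F;z)$ and $N(F;z)$ for every $z$.*

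*(b) In general, each of the following is at most $3^{|S|+|I|}$: the size of $\mathcal C$, the sum of all Betti numbers of its members, and the sum of the absolute values of their contributions to $Z_{(-1)}(F;z)$.*

*Proof.* The members of $\mathcal C$ are the components of $X(F_y)$. Suppose a variable $v\notin I$ never occurs negated; the other sign is symmetric. A point lies in the complex exactly when each clause has a literal equal to 1 there. So sliding coordinate $v$ up to 1 is a deformation retraction onto the complex of the formula with $v$ set to 1. Moreover, exchanging 0 and $*$ in coordinate $v$ pairs up the cubes that are lost. Paired cubes have opposite signs, agree on $I$, and lie in the same component. Thus each component keeps its contribution to $Z_{(-1)}(F;z)$.

Repeat this step, counting variables that do not occur as pure. We end with the complex of the kernel, on the variables of $S$ and the starred variables of $I$. It has at most $3^{|S|+|I|}$ cubes, which proves (b). If the kernel is empty, the final complex is a copy of the cube $y_I$. Both contributions are then 1 if $z$ is a face of $y_I$, and 0 otherwise. ∎

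The connectivity part of this argument is a familiar property of pure literals (see Achlioptas 2009).

**Lemma 3.** *The solutions that extend a label $y$ form one cluster, and its core is $y$.*

*Proof.* The first claim is Lemma 2(a) with $I=\emptyset$. Let $x$ be in the cluster. Its core fixes every variable that $y$ fixes. Suppose it also fixes a nonempty set $U$ of further variables. For each $v\in U$, choose a critical clause $c_v$ whose variables are all fixed by the core. This clause has no true literal under $y$, so it contains another variable of $U$. Draw an arc from $v$ to every such variable, and take a strongly connected component $U'$ with no outgoing arc.

The open variables of the clauses $c_v$, $v\in U'$, all lie in $U'$. Each $v\in U'$ has its true literal in $c_v$ and, since it has an incoming arc from $U'$, its false literal in another of these clauses. The pure literal rule therefore deletes none of them, a contradiction. ∎

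For a set $S$ of variables and a clause $c$ with $j$ variables in $S$, define the *weight* $w_S(c):=\max(j-1,0)$.

**Lemma 4.** *Suppose a core $y$ has a nonempty kernel with variable set $S$. Then the clauses of $F$ with no true literal under $y$ have total weight $w_S$ at least $|S\setminus I|+1$.*

*Proof.* Let $r=|S\setminus I|$ and $a=|S\cap I|$. The kernel has at least $2r+a$ literal occurrences. A kernel clause of length $j$ has $j\ge2$, and comes from a clause of weight $j-1\ge j/2$. So the total weight is at least $r+a/2$. Since it is an integer, we are done unless $a=0$, every kernel clause has length 2, and every variable occurs exactly once with each sign.

In that case the kernel has $r$ clauses. A solution $x$ with core $y$ makes exactly $r$ of its literal occurrences true, so exactly one in each clause. Every variable of $S$ then has a critical clause whose other variables are in $S$ or unstarred. Thus $S$ can be added to the largest self-supporting set of $x$, which is impossible. ∎

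Now put

$$\delta:=\frac1{3k\lambda}.$$

Call a core **narrow** if it has at most $\delta n$ stars, and **wide** otherwise. Let $Q(F)$ be the total number of cubes in clusters with wide cores. For nonempty $S$, let $Y_S(F)$ be the number of narrow cores whose kernel has variable set $S$. Define

$$\mathrm{Err}(F):=Q(F)+3^{|I|}\sum_{1\le|S|\le\delta n}3^{|S|}\,Y_S(F).\tag{2}$$

A narrow core with empty kernel is a label, and Lemma 2(a) applies to its cluster. By Lemma 2(b), the number of all other clusters is at most $\mathrm{Err}(F)$, as is the sum of their Betti numbers, and

$$|Z_{(-1)}(F;z)-N(F;z)|\le2\,\mathrm{Err}(F).\tag{3}$$

It remains to bound $\mathrm{Err}$.

## Narrow Cores Rarely Have a Kernel

In this section and the next two, $k\ge14$, condition (1) holds, and $n$ is large. Since $9e^{-9}>1/(14\cdot75)$, we have $\lambda>9$.

In $\tilde F$, the multiplicities of the possible clauses are independent Poisson variables with a common mean $\rho$, where $\rho\binom{n-1}{k-1}=\lambda$. For $1\le j\le\delta n+1$, a union bound gives

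$$\rho\binom{n-j}{k-1}\ge\lambda\Big(1-\frac{(k-1)(j-1)}{n-1}\Big)\ge\lambda(1-k\delta)=\lambda-\tfrac13.\tag{4}$$

The next lemma is the main step. Its use of fictitious constraints is in the spirit of sample compression arguments (Littlestone and Warmuth 1986).

**Lemma 5.** *Let $S$ be a set of $s$ variables, $1\le s\le\delta n$, and put*
$$\varepsilon_S:=\Big(\frac s{\delta n}\Big)^{|S\setminus I|+1}e^{-(\lambda-1.08)s}.$$
*Let $G$ be any fixed $k$-CNF formula whose clauses avoid $S$. Let $H$ consist of the clauses of $\tilde F$ that meet $S$. Then*
$$\mathbb E\,\frac{Y_S(G\wedge H)}{\max(1,N(G\wedge H))}\le\varepsilon_S\qquad\text{and}\qquad\mathbb E\,Y_S(G\wedge H)\le\varepsilon_S\,\mathbb E\,N(G\wedge H).$$

*Proof.* Let $\mathcal Y$ be the set of narrow cores of $G$. They all have stars on $S$. Say that $y\in\mathcal Y$ *survives* $H$ if some solution of $G\wedge H$ has core $y$ *in $G$*. Let $M(H)$ be the number of survivors. Adding clauses to $H$ cannot increase $M$. Each cluster of $G\wedge H$ lies in a cluster of $G$, on which the core in $G$ is constant. Hence

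$$M(H)\le N(G\wedge H).$$

Given $y\in\mathcal Y$, we distinguish three disjoint kinds of clauses that meet $S$:

- *satisfied* clauses have a true literal under $y$;
- *unit* clauses have one literal on $S$ and $k-1$ false literals;
- *linking* clauses have no true literal and at least two variables in $S$.

Only satisfied and linking clauses can have positive weight $w_S$. Put $t=|S\setminus I|+1$. Let $\mathcal B_y$ be the event that $y$ survives $H$, that $H$ has no unit clause, and that its linking clauses have total weight at least $t$.

A core $y$ counted by $Y_S(G\wedge H)$ belongs to $\mathcal Y$ and survives, by Lemma 1(b). There is no unit clause for it, because it is a cover of $G\wedge H$. With Lemma 4, this gives

$$Y_S(G\wedge H)\le\sum_{y\in\mathcal Y}\mathbf 1_{\mathcal B_y}.\tag{5}$$

Let $b=\delta n/s\ge1$. Let $\mathbb E^+$ refer to the Poisson law of $H$ in which each clause $c$ that meets $S$ has mean multiplicity $\rho\,b^{w_S(c)}$. This law does not depend on $y$. We claim that for every $y\in\mathcal Y$, and every bounded function $\psi\ge0$ that does not decrease when clauses are added,

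$$\mathbb E\big[\psi(H)\mathbf 1_{\mathcal B_y}\big]\le\varepsilon_S\,\mathbb E^+\big[\psi(H)\,\mathbf 1\{y\text{ survives }H\}\big].\tag{6}$$

Summing (6) over $y$ and using (5) gives $\mathbb E[\psi Y_S]\le\varepsilon_S\,\mathbb E^+[\psi M]$. The choice $\psi=1/\max(1,M)$ proves the first assertion. The choice $\psi=1$ proves the second, since $\mathbb E^+M\le\mathbb EM\le\mathbb EN$.

To prove (6), fix $y$. Let $H'$ be $H$ without its unit clauses, and let $\mathcal A$ be the event that $y$ survives $H'$. Put

$$u=\rho\binom{n-\#*(y)}{k-1},\qquad\Lambda=\rho\sum_{c\text{ linking}}\big(b^{w_S(c)}-1\big),$$

where the sum is over all possible linking clauses.

*Unit clauses.* Under both laws the unit clauses are independent of $H'$ and have total mean $2us$. Any assignment that extends $y$ violates exactly half of the possible unit clauses. On $\mathcal A$, choose a solution that witnesses survival, as a function of $H'$. It satisfies all unit clauses of $H$ with probability $e^{-us}$. Since $\psi(H)\ge\psi(H')$,

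$$\mathbb E^+\big[\psi(H)\mathbf 1\{y\text{ survives }H\}\big]\ge e^{-us}\,\mathbb E^+\big[\psi(H')\mathbf 1_{\mathcal A}\big].$$

*Satisfied clauses.* These do not affect $\mathcal A$, because every witness extends $y$. By the monotonicity of $\psi$, lowering their means back to $\rho$ can only decrease the right side.

*Linking clauses.* If their total weight is $w$, their new law has density $b^we^{-\Lambda}$ with respect to the old one. Therefore

$$\mathbb E^+\big[\psi(H')\mathbf 1_{\mathcal A}\big]\ge b^te^{-\Lambda}\,\mathbb E\big[\psi(H')\mathbf 1_{\mathcal A}\mathbf 1\{w\ge t\}\big]=b^te^{-\Lambda}e^{2us}\,\mathbb E\big[\psi(H)\mathbf 1_{\mathcal B_y}\big].$$

The equality holds because $H$ has no unit clause with probability $e^{-2us}$, independently of $H'$.

We have proved (6) with $b^{-t}e^{\Lambda-us}$ in place of $\varepsilon_S$. By (4), $u\ge\lambda-\frac13$. To bound $\Lambda$, note that at most $(1+\delta)n$ literals are not true under $y$. Using $sb=\delta n$ and $\binom kj\le\binom k2\binom{k-2}{j-2}$,

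$$
\begin{aligned}
\Lambda&\le\rho\sum_{j=2}^kb^{j-1}\,\frac{(2s)^j}{j!}\,\frac{((1+\delta)n)^{k-j}}{(k-j)!}\\
&=\frac{\rho n^k}{k!\,b}\sum_{j=2}^k\binom kj(2\delta)^j(1+\delta)^{k-j}
\ \le\ \frac{\rho n^k}{k!\,b}\cdot2k^2\delta^2(1+3\delta)^k .
\end{aligned}
$$

Since $\rho n^k/k!=(1+o(1))\lambda n/k$, the last expression is at most

$$(1+o(1))\,2\lambda k\delta\,e^{3k\delta}\,s=(1+o(1))\,\tfrac23e^{1/\lambda}s\le0.746\,s.$$

Hence $\Lambda-us\le(1.08-\lambda)s$, and (6) follows. ∎

To sum over $S$, we use that for $0<\gamma\le1$,

$$\sum_{|S|=s}\Big(\frac s{\gamma n}\Big)^{|S\setminus I|+1}\le2^{|I|}\,\frac s{\gamma n}\Big(\frac e\gamma\Big)^s.\tag{7}$$

Indeed, each choice of $S\cap I$ determines $r=|S\setminus I|\le s$, and $\binom nr\big(\frac{s}{\gamma n}\big)^r\le\gamma^{-r}s^r/r!\le(e/\gamma)^s$. By (1),

$$\frac{3e}{\delta}\,e^{1.08-\lambda}=9e^{2.08}\,k\lambda e^{-\lambda}<0.97,$$

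and therefore

$$\sum_{|S|=s}3^s\varepsilon_S\le2^{|I|}\,\frac s{\delta n}\,(0.97)^s.\tag{8}$$

## Wide Cores Are Negligible

Let $\mu:=\mathbb EZ(\tilde F)=2^ne^{-m/2^k}$. The following is a simple form of the large deviation bound for cores of Achlioptas and Ricci-Tersenghi (2006), weighted so that it counts cubes.

**Lemma 6.** $\ \mathbb E\,Q(\tilde F)\le\mu\,e^{-1.15\,\delta n}$.

*Proof.* Let $d(x)$ be the number of variables with no critical clause under a solution $x$. At most $2^{d(x)}$ cubes contain $x$. So $Q$ is at most the sum of $2^{d(x)}$ over solutions with wide cores.

Condition on a fixed $x$ being a solution. The critical clauses of different variables are independent, and each variable has none with probability $e^{-\lambda}$. If the core of $x$ is wide, there is a set $W$ as in Lemma 1(c) of size $j=\lceil\delta n\rceil$. For fixed $W$ and $v\in W$, the probability that every critical clause of $v$ contains a second variable of $W$ is at most $e^{1/3-\lambda}$, by (4). Thus

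$$\frac{\mathbb EQ}\mu\le\binom nj\big(2e^{1/3-\lambda}\big)^j(1+e^{-\lambda})^n\le\Big(\frac{2e^{4/3}e^{-\lambda}}\delta\Big)^j\exp(ne^{-\lambda}).$$

By (1), $e^{-\lambda}\le\delta/25$. The lemma follows because $\ln(2e^{4/3}/25)+1/25<-1.15$. ∎

As in Achlioptas and Coja-Oghlan (2008), we combine this with a lower bound on the number of solutions. Our one external input on random formulas is the theorem of Achlioptas and Peres (2004), in the form stated as equation (1) of Achlioptas and Ricci-Tersenghi (2006):

> For $k\ge3$ and fixed $\alpha\le2^k\ln2-\frac12\big((k+1)\ln2+3\big)$, the formula $F_{\lfloor\alpha n\rfloor}$ is satisfiable w.h.p.

Let $m_0$ be the least integer satisfying (1), and put

$$m_1=\lfloor(2^k\ln2-k)n\rfloor,\qquad m_2=\lfloor2^kn\ln2\rfloor.$$

Then $F_{m_1}$ is satisfiable w.h.p., while $F_{m_2}$ is unsatisfiable w.h.p. because $2^n(1-2^{-k})^{m_2}\to0$. Below, $\lambda$, $\delta$ and $\mu$ are functions of $m$, and all estimates are uniform for $m_0\le m\le m_2$. In this range $\delta\ge1/(3k^2\ln2)$. Since $3k^32^{-k}\ln2<0.35$ for $k\ge14$,

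$$k2^{-k}\le0.35\,\delta.\tag{9}$$

**Lemma 7.** *W.h.p., $Q(F_m)\le e^{-0.08\,\delta n}N(F_m)$ for all $m_0\le m\le m_2$.*

*Proof.* A Poisson variable with mean $m$ equals $m$ with probability $\Omega(n^{-1/2})$. So Lemma 6, Markov's inequality and a union bound show that w.h.p.

$$Q(F_m)\le\mu e^{-1.14\delta n}\qquad\text{for all }m_0\le m\le m_2.$$

If $m>m_1$, then $\mu\le e^{0.35\delta n}$ by (9), and so $Q(F_m)=0$.

For $m\le m_1$, put $L_m=e^{(m_1-m)/2^k}/n$. Stop the process at the first $m\le m_1$, if any, with $Z(F_m)<L_m$. Given the clauses drawn up to that time, the expected number of solutions of $F_{m_1}$ is at most $1/n$. Hence the probability of stopping is at most $1/n+\Pr[F_{m_1}\text{ is unsatisfiable}]=o(1)$. By (9), w.h.p.

$$Z(F_m)\ge L_m\ge\mu e^{-0.36\delta n}\qquad\text{for all }m_0\le m\le m_1.$$

At most $Q$ solutions have wide cores, and a cluster with a narrow core has at most $2^{\delta n}$ solutions. So $N\ge(Z-Q)2^{-\delta n}\ge\mu e^{-1.06\delta n}$, which gives the claim. ∎

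## Accuracy at High Density

*Proof of Theorem 3(a).* Average the second bound of Lemma 5 over $G$ and apply (8). The sum over $S$ in (2) then has expectation $O(1/n)\,\mathbb EN$. By Lemma 6,

$$\mathbb EN\ge(\mu-\mathbb EQ)\,2^{-\delta n}\ge\tfrac12\mu\,2^{-\delta n},$$

so $\mathbb EQ/\mathbb EN$ is exponentially small. Now use (3) with $I=\emptyset$. ∎

*Proof of Theorems 1 and 2.* All claims are trivial for an unsatisfiable formula, so we may assume $m_0\le m\le m_2$. Let $\mathcal G$ be the event that, in $F_{m_2}$,

- every variable occurs at most $\ln n$ times, and
- no set $S$ with $1\le|S|\le\sqrt{\ln n}$ has $\sum_cw_S(c)\ge|S\setminus I|+1$.

The first property holds w.h.p., because the degrees are binomial with bounded mean. For the second, let $|S|=s$. A random clause $c$ satisfies

$$\mathbb E\,(n/s)^{w_S(c)}\le1+\sum_{j\ge2}\binom kj\Big(\frac sn\Big)^j\Big(\frac ns\Big)^{j-1}\le1+\frac{2^ks}n.$$

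By Markov's inequality, $S$ violates the property with probability at most $(s/n)^{|S\setminus I|+1}e^{O(s)}$. By (7) with $\gamma=1$, these probabilities sum to $n^{-1+o(1)}$. So $\mathcal G$ holds w.h.p. On $\mathcal G$, Lemma 4 gives $Y_S(F_m)=0$ whenever $|S|\le\sqrt{\ln n}$.

Next we transfer Lemma 5 to $F_m$. Fix $S$ of size $s\le\delta n$. A random clause meets $S$ with probability $p\le k\delta<1/27$. Writing $\mathrm{Po}$ for a Poisson variable, we have uniformly in $h$

$$\Pr[\mathrm{Bin}(m,p)=h]=\Pr[\mathrm{Po}(mp)=h]\,\frac{\Pr[\mathrm{Po}(m-mp)=m-h]}{\Pr[\mathrm{Po}(m)=m]}=O\big(\Pr[\mathrm{Po}(mp)=h]\big).$$

Given that exactly $h$ clauses of $F_m$ meet $S$, they are independent of the other $m-h$, and they have the law of $H$ conditioned on $|H|=h$. Lemma 5 holds for every $G$, so we may apply it to those other $m-h$ clauses. It follows that each value of $h$ contributes $O(\varepsilon_S)$ to the expectation of $Y_S(F_m)/\max(1,N(F_m))$. On $\mathcal G$ only the values $h\le s\ln n$ occur.

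Put

$$T_m=\frac{\sum_S3^{|S|}\,Y_S(F_m)}{\max(1,N(F_m))}.$$

By (8), uniformly in $m$,

$$\mathbb E[T_m\mathbf 1_{\mathcal G}]\le O\Big(\frac{\ln n}n\Big)\sum_{s>\sqrt{\ln n}}s^2(0.97)^s=o\Big(\frac1{n\ln n}\Big).$$

For a single $m=m(n)$, Markov's inequality and Lemma 7 now give $\mathrm{Err}(F_m)\le N(F_m)/(2n)$ w.h.p. By (3) and the remarks before it, this proves Theorem 1(a) and Theorem 2.

There are $O(n)$ values of $m$, so $\mathbb E[\mathbf 1_{\mathcal G}\sum_mT_m]=o(1/\ln n)$. Hence, using Lemma 7 again, w.h.p. $\mathrm{Err}(F_m)\le N(F_m)/(2\ln n)$ for all of them at once. This proves Theorem 1(b). ∎

## Failure in Expectation at Lower Density

We evaluate the alternating sum for $\mathbb EZ_{(-1)}$ by the classical method of residues and saddle points (see Flajolet and Sedgewick 1995).

*Proof of Theorem 3(b).* Let $y$ have $j$ stars. If a random clause has $J$ starred variables, it has no true literal with probability $2^{J-k}$. Also $\mathbb E2^J=\sum_{r=0}^k\binom kr(j)_r/(n)_r$, where $(j)_r$ is the falling factorial. Hence

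$$\frac{\mathbb EZ_{(-1)}}{\mathbb EZ}=\sum_{j=0}^n(-1)^ja(j),\tag{10}$$

where $a$ is the entire function

$$a(\xi)=\frac{\Gamma(n+1)\,2^{-\xi}}{\Gamma(\xi+1)\Gamma(n-\xi+1)}\exp\Big(-\frac{\lambda n}k\sum_{r=1}^k\binom kr\frac{(\xi)_r}{(n)_r}\Big).$$

Put

$$f(\beta)=-\beta\ln(2\beta)-(1-\beta)\ln(1-\beta)-\frac\lambda k\big((1+\beta)^k-1\big).$$

Then $a(j)=O(e^{nf(j/n)})$ for all integers $0\le j\le n$. By Stirling's formula,

$$a(\beta n)=n^{-1/2}\big(A(\beta)+O(1/n)\big)e^{nf(\beta)}$$

uniformly on compact subsets of the strip $0<\operatorname{Re}\beta<1$, where $A$ is analytic and has no zeros.

*The real maximum.* The function $f$ is strictly concave on $[0,1]$, and $f(0)=0$. Its maximizer $\beta_0$ satisfies

$$\ell:=\lambda(1+\beta_0)^{k-1}=\ln\frac{1-\beta_0}{2\beta_0}.$$

Since $\ell\ge1$, we have $e^{-\ell}/3\le\beta_0<1/3$. For $k\ge3$,

$$D:=-f''(\beta_0)=\frac1{\beta_0(1-\beta_0)}+\lambda(k-1)(1+\beta_0)^{k-2}\ge\frac{k\ell}2.$$

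Write $\kappa=k\lambda e^{-\lambda}$. We claim that $D/k\to\infty$ and $D\beta_0\to\infty$ as $\kappa\to\infty$, uniformly in $k$ and $\lambda\ge1$.

First, $k\ge e\kappa$ and $\ell\ge(k-1)\beta_0\ge(k-1)e^{-\ell}/3$. So $\ell\to\infty$, and hence $D/k\to\infty$. Second, let $T=k\ell\beta_0$. Then $\ell-\lambda=\ell\big(1-(1+\beta_0)^{1-k}\big)\le T$, which gives

$$T\ge k\lambda e^{-\ell}/3\ge\kappa e^{-T}/3.$$

So $T\to\infty$, and $D\beta_0\ge T/2\to\infty$.

*The complex saddle.* On the disc $|\zeta|\le10$, define

$$\varphi(\zeta)=D\big(f(\beta_0+\zeta/D)-f(\beta_0)\big)+i\pi\zeta.$$

By the claim, each of the two terms of $-f''$ changes by a factor tending to 1 across this disc. So as $\kappa\to\infty$, the function $\varphi$ and its first two derivatives converge uniformly to those of $-\zeta^2/2+i\pi\zeta$. The limit has a simple critical point at $i\pi$, with value $-\pi^2/2$. We can therefore choose an absolute constant $K$ such that $\kappa\ge K$ implies $D\beta_0>10$ and the following.

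1. $\operatorname{Re}\varphi''<0$ on the disc.
2. $\varphi$ has a critical point $\zeta_*$ with $|\zeta_*-i\pi|<1$, $\operatorname{Re}\varphi(\zeta_*)>-5$ and $|\operatorname{Im}\varphi(\zeta_*)|<1$.
3. $\operatorname{Re}\varphi(\zeta)<-7$ whenever $4\le|\operatorname{Re}\zeta|\le5$ and $0\le\operatorname{Im}\zeta\le\operatorname{Im}\zeta_*$.

Fix such $k$ and $\lambda$, and set

$$c=f(\beta_0)+\frac{\operatorname{Re}\varphi(\zeta_*)}D,\qquad\vartheta=\pi\beta_0+\frac{\operatorname{Im}\varphi(\zeta_*)}D.$$

Property 3 at $\zeta=-4$ gives $f(\beta_0)>f(\beta_0-4/D)+7/D>7/D$, so $c>0$. Also $0<\vartheta<\pi$, because $10/D<\beta_0<1/3$.

*The contour.* Use the coordinate $\xi=n(\beta_0+\zeta/D)$. For large $n$, choose $\xi_-,\xi_+\in\mathbb Z+\frac12$ with $\zeta$-coordinates in $[-5,-4]$ and $[4,5]$. By concavity and properties 2 and 3, the terms of (10) outside $(\xi_-,\xi_+)$ sum to

$$O\big(ne^{n(f(\beta_0)-7/D)}\big)=o(e^{cn}).$$

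By the residue theorem, the remaining terms sum to

$$\frac1{2i}\oint\frac{a(\xi)}{\sin\pi\xi}\,d\xi,$$

taken counterclockwise around the rectangle with sides $\operatorname{Re}\xi=\xi_\pm$ and $\operatorname{Im}\xi=\pm n\operatorname{Im}\zeta_*/D$.

On the vertical sides, $|\sin\pi\xi|\ge\frac12e^{\pi|\operatorname{Im}\xi|}$. By property 3 and conjugate symmetry, they also contribute $o(e^{cn})$.

On the top side, $1/\sin\pi\xi=-2ie^{i\pi\xi}(1+O(e^{-\Omega(n)}))$. Its contribution is therefore

$$\frac{\sqrt n}D\,e^{n(f(\beta_0)+i\pi\beta_0)}\int\big(A(\beta_0+\zeta/D)+O(1/n)\big)\,e^{n\varphi(\zeta)/D}\,d\zeta,$$

integrated from left to right along a horizontal segment through $\zeta_*$. By property 1, $\operatorname{Re}\varphi$ is strictly concave on this segment, with its maximum at the nondegenerate critical point $\zeta_*$. Laplace's method gives $(B'+o(1))e^{n(c+i\vartheta)}$ for a constant $B'\ne0$. The bottom side contributes the complex conjugate. Writing $2B'=Be^{i\omega}$ with $B>0$ completes the proof. ∎
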